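# The Price of Anonymity in Chain Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain editing ranks the two sides of a bipartite tournament by changing as few results as possible until the sets of defeated opponents are nested. Singleton and Booth tested it against five axioms and found that it violates three, including anonymity. We ask how many more edits these axioms require. For 31 of the 32 sets of axioms we determine the best possible approximation ratio, which is always 1, 2 or infinite. Anonymity costs exactly a factor of 2, and a monotone linear-time operator attains this factor. Our main technical result is that the factor remains 2 when the two sides must also be treated alike. In that case we attain 2 in polynomial time on all non-square tournaments, and $2+\varepsilon$ on all tournaments for any fixed $\varepsilon>0$. The same tools show that anonymity of the players costs exactly a factor of 2 for Slater's rule, when a tie counts as half an upset.

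## 1 Introduction

In a bipartite tournament every member of a set $A$ plays every member of a set $B$, and both sets are to be ranked. A typical case is an exam, with $A$ the students and $B$ the questions. If the students' sets of correct answers are nested, the rankings can be read off directly. Otherwise one may first make them nested by altering as few results as possible. This is *chain editing*, proposed for ranking by Jiao, Ravi and Gatterbauer [8].

Singleton and Booth [11] showed that chain editing gives maximum likelihood rankings in a natural noise model. They also identified two obstacles to using it. It is NP-hard [5], and it must sometimes separate players who differ only in name. They avoided both by dropping the minimisation altogether, and left approximation guarantees for future work. As Example 1 shows, the operator they single out has no constant guarantee.

This leaves open how close to optimal a fair ranking can be. A better approximation algorithm would not answer the question, since the axioms constrain an operator however much time it is given.

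**Contribution.** We define the *price* of a set of axioms as the best approximation ratio of an operator satisfying them. We determine it for every set of the five axioms in [11] except one, the pair consisting of duality and positive responsiveness (Theorem 6).

- Anonymity, independence of irrelevant matches and positive responsiveness each have price 2. A single polynomial-time operator with ratio 2 satisfies all three, together with monotonicity.
- Ratio 2 is attainable in linear time with anonymity and monotonicity on both sides. The best published ratio we know of, even without axioms, is 4 [12].
- Anonymity, duality and monotonicity together have price 2. In polynomial time we obtain $2+\varepsilon$, and exactly 2 unless colour refinement fails to tell the two sides apart.
- Duality and monotonicity together are compatible with exact chain editing, as conjectured in [11].

The first two results come from a short rearrangement argument. The third needs a new inequality for pairs of matrices with constant row and column sums. Its one-matrix version gives the result for Slater's rule.

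**Paper outline.** Section 2 sets up the problem. Section 3 gives operators that count wins on one side, and Section 4 adds duality. Section 5 proves the lower bounds and the classification. Section 6 treats round-robin tournaments. Sections 7 and 8 discuss related and future work. The two inequalities behind Section 4 are proved in the appendix.

## 2 Preliminaries

We first recall the framework of [11], and then define the price of a set of axioms.

### 2.1 Tournaments and Chain Editing

A *tournament* is an $m\times n$ binary matrix $K$ with rows $A=[m]$ and columns $B=[n]$. Here $K_{ab}=1$ means that $a$ defeats $b$, and $K_{ab}=0$ that $b$ defeats $a$. Write $K(a)=\{b:K_{ab}=1\}$ and $K^{-1}(b)=\{a:K_{ab}=1\}$. The *score* of $a$ is $|K(a)|$. The *dual* $\overline K=\mathbf 1-K^\top$ records the same results with the sides exchanged.

A tournament $C$ is a *chain* if the sets $C(a)$ are nested. Equivalently, there is a linear order of $A\sqcup B$ in which $a$ is above $b$ exactly when $C_{ab}=1$. The *natural rankings* of a chain put $a'$ weakly above $a$ when $C(a)\subseteq C(a')$, and $b'$ weakly above $b$ when $C^{-1}(b)\supseteq C^{-1}(b')$. Let $d$ be the Hamming distance, and let $m(K)$ be the least distance from $K$ to a chain.

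An *operator* $\varphi$ assigns to each $K$ total preorders $\preceq_K$ on $A$ and $\sqsubseteq_K$ on $B$. Their equivalence classes are called *ranks*.

### 2.2 The Axioms

- **anon.** Permuting the rows and columns of $K$ changes $\preceq_K$ only by the corresponding relabelling of $A$.
- **dual.** $\sqsubseteq_K$ equals $\preceq_{\overline K}$.
- **IIM.** Among tournaments of a given size, the comparison of $a$ and $a'$ depends only on rows $a$ and $a'$.
- **mon.** $K(a)\subseteq K(a')$ implies $a\preceq_K a'$.
- **pos-resp.** If $a\preceq_K a'$ and $K'$ results from turning one loss of $a'$ into a win, then $a\prec_{K'}a'$.

Apart from **dual**, these concern only the ranking of $A$. In the presence of **dual** they apply to $B$ as well.

### 2.3 The Price of a Set of Axioms

**Definition 1.** An operator $\varphi$ is *$\rho$-approximate* if, for every $K$, the pair $\varphi(K)$ consists of the natural rankings of a chain $C$ with $d(K,C)\le\rho\,m(K)$. The *price* of a set of axioms is the infimum of those $\rho$ for which some $\rho$-approximate operator satisfies them. It is $\infty$ if there is no such $\rho$.

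The 1-approximate operators are the *chain-minimal* operators of [11].

**Example 1.** The operator $\varphi_{\mathsf{CI}}$ of [11] satisfies **anon**, **dual** and **mon**. In each round it removes from each side the players with most wins against the remaining opponents, and it ranks earlier removals higher.

Take $t\ge2$ strong rows, $t$ weak rows, $t$ hard columns and $t$ easy columns. Strong rows defeat all columns and weak rows defeat only the easy ones, except that one strong row $a$ loses to one easy column. Then $m(K)=1$. The first round removes the other strong rows and the hard columns. The second removes the weak rows but not $a$. A chain placing $a$ below the weak rows needs an edit in every hard column, so $\varphi_{\mathsf{CI}}$ is not $\rho$-approximate for any $\rho$.

## 3 Ranking via Scores on One Side

We begin by showing that ranking one side by score loses at most a factor of 2. For a linear order $\pi$ of $B$, let $K^\pi$ be the chain in which each $a$ defeats the first $|K(a)|$ columns of $\pi$.

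**Lemma 1.** *Some $\pi$ has $d(K,K^\pi)\le2m(K)$.*

*Proof.* Let $C$ be a closest chain, and choose $\pi$ so that every $C(a)$ is an initial segment. Then
$$d(C,K^\pi)=\sum_a\bigl||C(a)|-|K(a)|\bigr|\le d(C,K).$$
The triangle inequality finishes the proof. ∎

**Theorem 1.** *Some polynomial-time 2-approximate operator satisfies **anon**, **IIM**, **mon** and **pos-resp**.*

*Proof.* Placing $b$ in position $j$ contributes $|K^{-1}(b)\mathbin\triangle\{a:|K(a)|\ge j\}|$ to $d(K,K^\pi)$. An optimal $\pi$ is therefore found by solving an assignment problem. Output the natural rankings of $K^\pi$. These rank $A$ by score, which satisfies all four axioms. ∎

This operator may break ties in $B$ by label. To avoid that, we let each column choose its own place.

**Definition 2.** Let $\preceq$ be a total preorder on $A$. For each $b$, let $U_b$ be the largest among the upward closed sets $U\subseteq A$ that minimise $|U\mathbin\triangle K^{-1}(b)|$. The *response* $K^{\preceq}$ is the tournament in which $b$ is defeated exactly by $U_b$.

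**Lemma 2.** *The response is a chain, and is closest to $K$ among tournaments whose columns are upward closed. Moreover:*

1. *$a\preceq a'$ implies $K^\preceq(a)\subseteq K^\preceq(a')$;*
2. *$K^{-1}(b)\subseteq K^{-1}(b')$ implies $U_b\subseteq U_{b'}$.*

*Proof.* Upward closed sets are nested, so only (2) needs an argument. Suppose $U_{b'}\subsetneq U_b$. By optimality of $U_b$, at least half of $U_b\setminus U_{b'}$ lies in $K^{-1}(b)$, and hence in $K^{-1}(b')$. Then $U_b$ is also optimal for $b'$, contradicting the choice of $U_{b'}$. ∎

Let $\varphi_{\mathsf{score}}$ output the natural rankings of the response to the score preorder.

**Theorem 2.** *The operator $\varphi_{\mathsf{score}}$ is 2-approximate and runs in time $O(mn)$. It satisfies **anon**, **mon** and their counterparts for $B$.*

*Proof.* The columns of every $K^\pi$ are upward closed for the score preorder, so Lemmas 1 and 2 give the ratio. Lemma 2 gives monotonicity on both sides, and the construction does not use labels. After bucket sorting the scores, one pass over each column finds $U_b$. ∎

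Responses also settle the conjecture of [11].

**Theorem 3.** *Some chain-minimal operator satisfies **dual** and **mon**.*

*Proof.* Take a closest chain to $K$ and form the response to its ranking of $A$. By Lemma 2 this is again a closest chain, and it preserves all inclusions between columns of $K$. Now exchange the roles of the sides, and form the response to the new ranking of $B$. This gives a closest chain $C$ preserving the inclusions between rows, by (2), and between columns, by (1).

The tournaments $K$ and $\overline K$ differ in their first entry. Choose one member $K$ of each such pair, and assign $C$ to $K$ and $\overline C$ to $\overline K$. ∎

## 4 Anonymity with Duality

The operator $\varphi_{\mathsf{score}}$ must be told which side to count. Under **anon** and **dual** no such choice is available when $K$ is isomorphic to $\overline K$. In this section we show that the ratio is nevertheless unchanged.

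### 4.1 Regular Blocks

**Definition 3.** A *regular block of density $\delta$* consists of disjoint non-empty finite sets $X,Y$ and a matrix $M\in[0,1]^{X\times Y}$ all of whose rows and columns have mean $\delta$. Given a linear order of $X\cup Y$, let $C_{xy}$ indicate that $x$ is above $y$. The *error* of the order on the block is the mean of $|M_{xy}-C_{xy}|$.

Suppose we put all of $X$ above $Y$ with probability $p$, and all of it below $Y$ otherwise. The expected error is
$$E(\delta,p)=p(1-\delta)+(1-p)\delta .$$

**Lemma 3.** *Let a linear order have error $T$ on a regular block of density $\delta$. Let $P$ be the fraction of pairs $(x,y)$ with $x$ above $y$. Then $T\ge\delta(1-\delta)$ and $E(\delta,P)\le2T$.*

Duality forces us to make one decision for two blocks at once. The next lemma is the main technical step.

**Lemma 4.** *Let $(X_1,Y_1,M_1)$ and $(X_2,Y_2,M_2)$ be regular blocks of the same density $\delta$ on four disjoint sets, with $|X_1|=|X_2|$ and $|Y_1|=|Y_2|$. Let a linear order of their union have errors $T_1$ and $T_2$.*

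*Toss one fair coin. On heads, draw $x$ and $y$ independently and uniformly from the upper halves of $X_1\cup X_2$ and $Y_1\cup Y_2$. On tails, use the lower halves. If $p$ is the probability that $x$ is above $y$, then*
$$E(\delta,p)\le T_1+T_2 .$$

**Example 2.** The coin is needed. Let $\delta=1$ and list the sets from the top as $X_1,Y_1,X_2,Y_2$. Both errors are zero, and the lemma's procedure gives $p=1$. Drawing from the whole unions would give $p=3/4$.

### 4.2 Ordering the Colours

View $K$ as a digraph on $A\sqcup B$ with arcs from winners to losers, and forget which side is which. Then $K$ and $\overline K$ give the same digraph.

We apply *colour refinement* (see [1]). All players start with one colour. In each round, a player records its colour and its numbers of wins and losses against each colour. The distinct records, numbered lexicographically, become the new colours. We stop when no class splits. This takes polynomial time, and isomorphisms preserve the resulting colours. Players of the same colour have equally many wins, and equally many losses, against each colour.

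Let $A_i$ and $B_i$ be the players of colour $i$ on each side. Call $K$ *balanced* if some colour occurs on both sides. Two such players have equally many opponents of every colour, so $|A_i|=|B_i|=:n_i$ for all $i$. In particular, a balanced tournament is square.

In a balanced tournament, every player of colour $i$ defeats the same fraction $\delta_{ij}$ of its opponents of colour $j$. Counting the matches between $A_i$ and $B_j$ gives $\delta_{ij}+\delta_{ji}=1$. A linear order of the colours *induces* the chain in which $A_i$ defeats $B_j$ exactly when $i=j$ or $i$ is above $j$. Its natural rankings order both sides by colour.

**Lemma 5.** *If $K$ is balanced, some order of the colours induces a chain within distance $2m(K)$ of $K$.*

*Proof.* Fix a linear order of $A\sqcup B$ representing a closest chain. Toss one fair coin, and accordingly draw an independent uniform representative from the upper half of every $A_i\sqcup B_i$, or from every lower half. Order the colours by their representatives.

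For $i\ne j$, the wins of $A_i$ over $B_j$ and of $B_i$ over $A_j$ form two regular blocks of density $\delta_{ij}$. The closest chain makes $n_in_j(T_1+T_2)$ edits on them. The induced chain makes $2n_in_jE(\delta_{ij},p)$ edits in expectation, which is at most twice as many by Lemma 4.

The block $A_i\times B_i$ has density $1/2$. The induced chain makes $n_i^2/2$ edits there, and the closest chain makes at least $n_i^2/4$ by Lemma 3. Summing over all blocks bounds the expected distance by $2m(K)$. ∎

It remains to choose a good order without using labels. A *weighted round-robin tournament* is a non-negative rational matrix $W$ with $W_{uv}+W_{vu}=1$ for all $u,v$. The *cost* of a linear order is the sum of $W_{vu}$ over pairs with $u$ above $v$. Kenyon-Mathieu and Schudy [9] give, for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm that finds an order of cost at most $1+\varepsilon$ times the minimum.

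The *expansion* of the data $(n_i),(\delta_{ij})$ is the weighted round-robin tournament with $n_i$ players of colour $i$ and weights $\delta_{ij}$. The cost of an order of the colours is the cost of listing the expansion colour by colour. Say that $j$ *dominates* $i$ if $\delta_{jl}\ge\delta_{il}$ for all $l$, strictly for some $l$.

**Lemma 6.** *Any linear order of the expansion can be converted in polynomial time into an order of the colours, of no greater cost, in which each colour is above those it dominates.*

*Proof.* We adapt the swapping and merging arguments in the appendix of [11]. Suppose $u$ of colour $i$ is above $v$ of a dominating colour $j$, and swap them. A player of colour $l$ between them changes the cost by $2(\delta_{il}-\delta_{jl})\le0$. The pair itself changes it by $1-2\delta_{ji}\le0$, since $\delta_{ji}\ge\delta_{ii}=1/2$. Each swap reduces the number of inversions relative to a fixed order extending domination, so quadratically many swaps suffice.

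Next take the colours in turn. Move all members of a colour next to the member with least cost against the other colours. Members of a colour are interchangeable, so the cost does not increase. Earlier colours stay contiguous, and each colour stays above those it dominates. ∎

### 4.3 The Operator

**Theorem 4.** *Some 2-approximate operator satisfies **anon**, **dual** and **mon**. For every fixed $\varepsilon>0$, some polynomial-time $(2+\varepsilon)$-approximate operator satisfies these axioms and has ratio at most 2 on all tournaments that are not balanced.*

*Proof.* If $K$ is not balanced, apply $\varphi_{\mathsf{score}}$, counting wins on the side that contains colour 1. Theorem 2 gives the ratio and monotonicity.

If $K$ is balanced, construct the expansion from the data $(n_i),(\delta_{ij})$ alone. Order it by a fixed deterministic algorithm, either exactly or within $1+\varepsilon/2$ using [9]. Apply Lemma 6 and rank both sides by colour. An order of the colours with cost $c$ induces a chain at distance $2c+|A|/2$ from $K$, so Lemma 5 gives the ratio.

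Equal rows receive equal colours, since exchanging them is an automorphism. If $K(a)\subsetneq K(a')$, the colour of $a'$ dominates that of $a$. Hence **mon** holds.

In both cases the rankings depend only on the unlabelled digraph, which gives **anon** and **dual**. ∎

## 5 Axiom Compatibility

We now show that these ratios cannot be improved. The lower bounds hold regardless of running time.

**Proposition 1.** *For $\rho<2$, no $\rho$-approximate operator satisfies any of **anon**, **IIM** or **pos-resp**.*

*Proof.* Let $K$ be block diagonal with two $t\times t$ blocks of ones. Erasing one block shows $m(K)\le t^2$. Under **anon** all rows are tied, and a chain with identical rows is at distance $2t^2$.

For the other axioms, note that the operator must use a closest chain whenever $m(K)\le1$. The counterexamples of [11] are of this kind. We list tournaments by their rows.

The tournaments $(100,010,011)$ and $(100,010,101)$ each have a unique chain at distance 1. It erases row 1 in the first and row 2 in the second. These rows are thus ranked in opposite ways, violating **IIM**.

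The unique chain at distance 1 from $(111,110,001,001)$ is $(111,111,001,001)$. Rows 1 and 2 are tied in both tournaments, violating **pos-resp**. ∎

For the infinite prices we use two results of [11, Section 6]. First, the numbers of ranks in the two natural rankings of a chain differ by at most one. Second, no operator that always outputs the natural rankings of a chain satisfies **anon**, **dual** and **pos-resp**.

**Theorem 5.** *The sets {**dual**, **IIM**} and {**dual**, **mon**, **pos-resp**} have infinite price.*

*Proof.* Suppose a $\rho$-approximate operator satisfies **dual** and **IIM**. It gives every chain its natural rankings. By **IIM**, in any tournament it therefore ties equal rows and strictly orders strictly nested rows. By **dual**, the same holds for columns.

Take the $6\times4$ tournament with second row $1010$ and all other rows $1100$. Columns 1, 2 and 4 lie in different ranks, so $A$ has at least two ranks. Hence rows 1 and 2 are not tied. By **IIM** they are also not tied in
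$$(1100,\ 1010,\ 0000,\ 1000,\ 1110,\ 1111).$$
Here $A$ has six ranks and $B$ at most four, a contradiction.

Now assume **dual**, **mon** and **pos-resp**. The last two imply that strictly nested rows are strictly ordered. Consider $(000,100,011,111)$ and $(000,110,001,111)$. Each has only two distinct columns, so $B$ has at most two ranks and $A$ at most three. Rows 2 and 3 are thus tied in both. But $(000,110,011,111)$ arises from the first by a win for row 2, and from the second by a win for row 3. So **pos-resp** puts each of these rows strictly above the other. ∎

Together, our results give the classification.

**Theorem 6.** *Let $S$ be any set of the five axioms other than {**dual**, **pos-resp**}. The price of $S$ is*

- *1, if $S$ contains no axiom other than **dual** and **mon**;*
- *$\infty$, if $S$ contains **dual** and at least one of **IIM** and **pos-resp**;*
- *2, otherwise.*

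*Each finite price is attained.*

*Proof.* The first case is Theorem 3. In the second, $S$ contains one of the sets in Theorem 5 or contains {**anon**, **dual**, **pos-resp**}. In the third, Theorem 1 gives the upper bound if $S$ omits **dual**, and Theorem 4 gives it otherwise. Proposition 1 gives the lower bound. ∎

## 6 Round-robin Tournaments

Minimising the cost of a linear order is Slater's rule when all results are 0 or 1. It is Kemeny's rule when $W_{uv}$ is the fraction of voters preferring $u$ to $v$. Extend the cost to total preorders by charging $1/2$ for each tied pair. This does not change the minimum, since ties can be broken at random. Call a rule *anonymous* if it commutes with relabelling the players. In voting this property is called neutrality.

**Theorem 7.** *Some anonymous rule returns, for every weighted round-robin tournament, a total preorder of at most twice the minimum cost. For every fixed $\varepsilon>0$, an anonymous rule attains ratio $2+\varepsilon$ in polynomial time. No anonymous rule has ratio below 2, even when all results are 0 or 1.*

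*Proof.* Run colour refinement, recording each player's total weight against each colour. Any two resulting classes form a regular block. Fix an optimal linear order, draw an independent uniform representative from each class, and order the classes by their representatives. Tie the players within each class. By Lemma 3, the expected cost between two classes is at most twice that of the optimal order.

Within a class of size $k$, every player has total weight $(k-1)/2$ against the others. A player with $j$ classmates below it is therefore involved in cost at least $|j-(k-1)/2|$ within the class. So twice the cost of the optimal order there is at least
$$\sum_{j=0}^{k-1}\Bigl|j-\frac{k-1}2\Bigr|=\Bigl\lfloor \frac{k^2}4\Bigr\rfloor\ge\frac{k(k-1)}4,$$
which is the cost of tying the class.

Thus some order of the colours has ratio at most 2. Every order of the colours has the same cost in $W$, with classes tied, as in the expansion. We select one using the expansion and Lemma 6, as in Theorem 4.

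For the lower bound, let $u\in\mathbb Z_{2k+1}$ defeat $u+1,\dots,u+k$. Anonymity forces a complete tie, of cost $k(2k+1)/2$. The order $0,1,\dots,2k$ costs $k(k+1)/2$, and the ratio tends to 2. ∎

## 7 Related Work

**On chain editing.** The framework and axioms are those of Singleton and Booth [11]. Chain editing is equivalent to the feedback arc set problem in bipartite tournaments, for which van Zuylen [12] gave a 4-approximation by linear programming. That result makes no claim about axioms. Conversely, our lower bounds do not restrict algorithms that ignore the axioms.

**On ranking by scores.** Coppersmith, Fleischer and Rudra [4] proved that sorting a weighted round-robin tournament by score has ratio 5. Bounding the number of edits from below by the change in scores, as in Lemma 1, is part of their argument. The matrices $K^\pi$ occur in the discrepancy of Brualdi and Shen [2]. Dwork et al. [6] used an assignment problem to approximate Kemeny's rule within a factor of 2.

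**On the cost of axioms.** Caragiannis et al. [3] studied approximations of Dodgson's rule that satisfy axioms the rule itself violates. Our notion of price follows that approach. Klyachko and Luneva [10] bound the cost of making a set of deleted vertices or edges invariant under automorphisms. Their setting is one of hitting sets, whereas an edit may create new violations. Lemma 3 is related to the lower bounds on feedback arc sets in Eulerian digraphs of Huang et al. [7].

## 8 Conclusion

**Summary.** Each axiom of [11] that chain editing violates can be restored by doubling the number of edits, and no smaller factor suffices. The three can be restored together at the same price. Anonymity can also be combined with duality and monotonicity at that price.

**Limitations and future work.** We have not determined the price of {**dual**, **pos-resp**}. For balanced tournaments and for round-robin tournaments, our polynomial-time ratio is $2+\varepsilon$, and we do not know whether the $\varepsilon$ can be removed. Finally, the lower bound in Theorem 7 uses weights that do not arise from voters' rankings, so the price of neutrality for Kemeny's rule may be smaller than 2.

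## A Proofs

Replacing a block $(X,Y,M)$ by $(Y,X,\mathbf 1-M^\top)$ preserves errors and sends $\delta,P,p$ to $1-\delta,1-P,1-p$. We may therefore assume $\delta\le1/2$ throughout. Put $\gamma=1-2\delta$, so that $E(\delta,p)=\delta+\gamma p$. Write $x_+=\max(x,0)$.

### A.1 Proof of Lemma 3

Identify the members of $X$, from the top down, with consecutive equal subintervals of $[0,1)$, and do the same for $Y$. Let $g(s)$ be the fraction of $Y$ above row $s$, so that $C(s,u)=\mathbf 1[u\ge g(s)]$. Extend $g$ by $g(s+1)=g(s)+1$. Then $G(s)=g(s)-s$ is periodic, with mean $\bar G=1/2-P$. We prove that for every real $\sigma$,
$$T\ge\delta(1-\delta)+\frac{\gamma^2}2-\int_\sigma^{\sigma+\gamma}G.\tag{1}$$

Let $\kappa=\iint(M-\delta)C$. Since $C$ is binary,
$$T=\delta+\gamma P-2\kappa=\tfrac12-\gamma\bar G-2\kappa .$$
For $\sigma\in[0,1)$, regularity lets us replace $C$ in the definition of $\kappa$ by
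$$C(s,u)-\mathbf 1[s<\sigma]+\mathbf 1[u<g(\sigma)].$$
This is again binary: it corresponds to moving everything above $\sigma$ to the bottom of the order. Index its rows by $s\in[\sigma,\sigma+1)$. The zeros of row $s$ have measure $z=g(s)-g(\sigma)$, so that row contributes at most $\min\{\delta z,(1-\delta)(1-z)\}$ to $\kappa$.

Use the first bound for $s<\sigma+1-\delta$ and the second for the other rows. The terms in $g(\sigma)$ cancel, leaving
$$\kappa\le\frac{\delta(1-\delta)}2+\delta\bar G-\int_{\sigma-\delta}^{\sigma}G.$$
By periodicity this holds for all $\sigma$. Adding the instances at $\sigma$ and $\sigma-\delta$ gives
$$2\kappa\le\delta(1-\delta)-\gamma\bar G+\int_\sigma^{\sigma+\gamma}G.$$
Since $\frac12-\delta(1-\delta)=\delta(1-\delta)+\gamma^2/2$, this proves (1).

On $[-1,0)$ we have $G(s)\le-s$, so taking $\sigma=-\gamma$ in (1) gives $T\ge\delta(1-\delta)$. Averaging (1) over $\sigma$ gives $T\ge E(\delta,P)-\delta(1-\delta)$. The sum of these two bounds is $2T\ge E(\delta,P)$. ∎

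### A.2 Proof of Lemma 4

If $\delta=1/2$, then $T_1,T_2\ge1/4$ by Lemma 3 and we are done. So let $\gamma>0$. Put $L=1/\gamma\ge1$ and $r=L-\lfloor L\rfloor$. We express the claim as an integral inequality and deduce it from (1). Most of the work concerns the remainder $r$.

**Step 1: paths.** For $k=1,2$, write $k'=3-k$ and
$$e_k=\frac{T_k-\delta(1-\delta)}{\gamma^2}\ge0.$$
Scan the linear order from the top during the time interval $[0,1]$, passing the players one at a time at constant speed. Let $s_k(t)$ be $L$ times the fraction of $X_k$ passed. Let $\tau_k(t)$ be $e_k$ plus $L$ times the fraction of $Y_k$ passed. Extend both to all real $t$, with $s_k(t+1)=s_k(t)+L$ and likewise for $\tau_k$.

Set $f_k=\tau_k-s_k$. Inequality (1) becomes
$$\int f_k\,ds_k\ge\tfrac12\quad\text{over any interval on which $s_k$ increases by 1.}\tag{2}$$
We write $s,\tau,f,e$ for the sums over $k$. The claim is equivalent to $\Omega\ge0$, where
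$$\Omega=L^2(1-2p)+2eL-L.$$

Let $h(x)=x(1-x)/2$ and $q(x)=h(x-\lfloor x\rfloor)$. We shall often use
$$h(x)+h(x')=h(x+x')+xx'.$$
The function $q$ is even and periodic, and $q\ge h$. It is also subadditive: for $x,x'\in[0,1]$, apply the identity to $x,x'$ or to $1-x,1-x'$, whichever pair has sum at most 1.

**Step 2: estimates for one path.** For all times $t,t'$ and integers $j\ge0$,
$$\begin{aligned}\int_t^{t'}(f_k-\tfrac12)\,ds_k&\ge h(\tau_k(t)-s_k(t')+j)-h(f_k(t)),\\ \int_t^{t'}(f_k-\tfrac12)\,d\tau_k&\ge h(\tau_k(t)-s_k(t')+j)-h(f_k(t')).\end{aligned}\tag{3}$$
To see this, regard $\int(f_k-\frac12)\,ds_k$ as a function $F$ of $s_k$. By (2), $F(\sigma)\ge F(\sigma-j)$. Put $x=f_k(t)$. Since $\tau_k$ is non-decreasing, for $u$ of either sign we have
$$F(s_k(t)+u)-F(s_k(t))\ge(x-\tfrac12)u-\tfrac12u^2=h(x-u)-h(x).$$
Taking $u=s_k(t')-s_k(t)-j$ gives the first line of (3). The second follows from $d\tau_k=ds_k+df_k$. The case $t'=t$, $j=1$ shows that $f_k\ge0$.

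Define $\psi(x)=\max_{j\ge0}h(x-L+j)-h(x)$, with $j$ ranging over integers. The choices $j=\lfloor L\rfloor$ and $j=\lfloor L\rfloor+1$ give $\psi(x)\ge h(r)+\max\{r(x-1),-x(1-r)\}$. Hence
$$\psi(x)\ge h(r)-(1-r)\min(x,r)\ge-h(r),\qquad\psi(x)\ge h(r)\ \text{ if }x\ge1.\tag{4}$$

**Step 3: estimates for the sum.** Suppose $s_k$ increases by $\ell_k$ on $[t,t']$. Let $0\le\mu_k\le\min f_k$ and $\mu_k\le x_k\le f_k(t)$, with $x_k\le\ell_k$ for at least one $k$. Then
$$\int_t^{t'}(f_1\,ds_2+f_2\,ds_1)\ge x_1x_2+\mu_1(\ell_2-x_2)+\mu_2(\ell_1-x_1).\tag{5}$$
Indeed, put $v_k=(x_k-\mu_k-s_k+s_k(t))_+$. On this interval $f_k\ge\mu_k+v_k$ and $ds_k\ge-dv_k$, and $v_1v_2$ vanishes at $t'$. The integral is therefore at least $\mu_1\ell_2+\mu_2\ell_1+(x_1-\mu_1)(x_2-\mu_2)$, which gives (5). Reversing time gives the same bound with $\tau_k$ in place of $s_k$ and $f_k(t')$ in place of $f_k(t)$.

It follows that the summed path $(s,\tau)$ also satisfies (2). Suppose $\ell_1+\ell_2=1$ and take $x_k=\min(f_k(t),\ell_k)$. Apply (3), with $j=0$ if $x_k=\ell_k$ and $j=1$ otherwise, to get
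$$\int_t^{t'} f_k\,ds_k\ge\tfrac12\ell_k^2+\ell_{k'}(\ell_k-x_k).$$
Adding these two bounds and (5) with $\mu_1=\mu_2=0$ gives
$$\int_t^{t'} f\,ds\ge\tfrac12+(\ell_1-x_1)(\ell_2-x_2)\ge\tfrac12 .$$
So (3) holds for the summed path too.

**Step 4: a formula for $\Omega$.** Let $t_X$ and $t_Y$ be the times at which the two upper halves are completed. Thus $s(t_X)=L$ and $\tau(t_Y)=e+L$. Give each half mass $L$. Then $2L^2(1-p)$ is the mass of pairs $(x,y)$ from corresponding halves with $y$ above $x$.

Suppose $t_X\le t_Y$. No lower $y$ is above an upper $x$, so
$$2L^2(1-p)\ge\int_0^1(\tau-e)\,ds-L^2.$$
This says $\Omega\ge\int_0^1(f-\frac12)\,ds$, which is non-negative by averaging (2) over a period.

From now on $t_Y<t_X$. Then
$$2L^2(1-p)=\int_0^{t_Y}(L-s)\,d\tau+\int_{t_X}^1(\tau-e-L)\,ds,$$
and consequently
$$\Omega=\int_0^{t_Y}(f-\tfrac12)\,d\tau+\int_{t_X}^1(f-\tfrac12)\,ds.\tag{6}$$
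For the rest of the proof put $y=f(t_X)$ and $y'=f(t_Y)$. Both are at least $e$. By (3) for the summed path, $\Omega\ge\psi(y')+\psi(y)$. If $y\ge1$ or $y'\ge1$, then (4) finishes the proof. So assume $y,y'<1$.

**Step 5: two lower bounds.** Define
$$\begin{gathered}y_k=f_k(t_X),\qquad y_k'=f_k(t_Y),\qquad z_k=\tau_k(t_X)-s_k(t_Y),\\ a_k=s_k(t_Y)-e_k,\qquad b_k=L-\tau_k(t_X),\qquad w_k=e_k+z_k,\end{gathered}$$
and let $\mu_k=\min(r,\min f_k)$. These numbers satisfy
$$a_k+b_k+w_k=L,\quad a_1+a_2=L-y',\quad b_1+b_2=L-y,\quad w_1+w_2=y+y'.$$
Monotonicity of $s_k$ and $\tau_k$ gives
$$\min(e_k,z_k)\ge\max(\mu_k,-a_k,-b_k).\tag{7}$$
In particular $a_k,b_k>-1$, since $e_k<1$.

Expand (6) in terms of the two paths. Write the terms involving only path $k$ as $S_k-h(y_k)-h(y'_k)$, and the mixed terms as $y_1y_2+y_1'y_2'+Z$. With $H=h(y)+h(y')$, this gives
$$\Omega=S_1+S_2+Z-H.$$
Apply (5) with $x_k=y_k$, and its reversal with $x_k=y_k'$. This is allowed because $y,y'<L$. Replacing both, or one, of the $\mu_k$ by zero, we obtain $Z\ge0$ and $Z\ge\mu_k(L-w_{k'})$.

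By (3), $S_k\ge\Lambda_k:=q(a_k)+q(b_k)$. Our first bound is therefore
$$\Omega\ge\Lambda_1+\Lambda_2-H.\tag{8}$$

Number the paths so that $w_1\ge w_2$. Suppose $w_1=1+\theta$ with $\theta\ge0$. Modulo 1 we have $y'-\theta\equiv b_1-a_2$ and $y-\theta\equiv a_1-b_2$. Subadditivity gives
$$\Lambda_1+\Lambda_2\ge h(y-\theta)+h(y'-\theta)=H+\theta w_2\ge H,$$
and (8) finishes the proof. So assume $w_1<1$.

For the second bound, let $D_k=\int_0^1(f_k-\frac12)\,ds_k$. Apply (3) over one period starting at a minimum of $f_k$. With (4), this gives $D_k\ge h(r)-(1-r)\mu_k$. Next, by (3) with $j=0$,
$$S_k=D_k+h(e_k)+h(y_k)+\int_{t_X}^{t_Y}(f_k-\tfrac12)\,ds_k\ge D_k+h(e_k)+h(z_k).$$
Since $h(e_k)+h(z_k)=h(w_k)+e_kz_k$, for each $k$ we obtain
$$\Omega\ge\Pi_k+\eta_k+\Lambda_{k'}-H,\tag{9}$$
where
$$\Pi_k=h(w_k)+h(r),\qquad\eta_k=e_kz_k+\mu_k(L-w_{k'}-1+r).$$
By (7), $e_1z_1\ge\mu_1(w_1-\mu_1)$. As $w_1\ge w_2$ and $\mu_1\le r$, it follows that $\eta_1\ge0$. Also, $\eta_2\ge0$ whenever $L\ge2$ or $w_1\le r$.

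**Step 6: four points on a circle.** Put $\Gamma_k=q(r-a_k)+q(r-b_k)$. Subadditivity gives $\Gamma_k+\Lambda_{k'}\ge H$. Call path $k$ *good* if $\max(\Lambda_k,\Pi_k)\ge\Gamma_k$. If path $k$ is good and $\eta_k\ge0$, then (8) or (9) finishes the proof.

Consider the points $0,\ a_k,\ r-b_k,\ r$ on $\mathbb R/\mathbb Z$. The numbers $\Lambda_k,\Pi_k,\Gamma_k$ are the total $q$-lengths of their three pairings. For any four points with consecutive arcs $x_1,\dots,x_4$,
$$h(x_1+x_2)+h(x_2+x_3)-h(x_1)-h(x_3)=x_2x_4,$$
so the crossing pairing is longest. If path $k$ is not good, its four points are therefore distinct and occur in the listed cyclic order or its reverse.

Denote the successive arcs by $\alpha_k,\omega_k,\beta_k,\rho_k$, which sum to 1. There are two possibilities:

- *positive type:* $a_k\equiv\alpha_k$, $b_k\equiv\beta_k$, $\omega_k=w_k$ and $\rho_k=1-r$;
- *negative type:* $a_k\equiv-\alpha_k$, $b_k\equiv-\beta_k$, $\omega_k=1-w_k$ and $\rho_k=r$.

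In both cases,
$$\Pi_k+\alpha_k\beta_k=\Gamma_k=h(\rho_k+\alpha_k)+h(\rho_k+\beta_k)=h(\omega_k+\beta_k)+h(\omega_k+\alpha_k).$$
We may assume that path 1 is not good. Three cases remain.

**Case 1:** *$L<2$ and path 1 has negative type.* Here $L=1+r$ and $w_1=r+\alpha_1+\beta_1$. The non-negative integers $a_1+\alpha_1$ and $b_1+\beta_1$ sum to 1, so $a_1=-\alpha_1$ or $b_1=-\beta_1$. By (7) and $e_1+z_1=w_1$, we get $e_1z_1\ge\alpha_1\beta_1$. Hence
$$\Pi_1+\eta_1\ge\Gamma_1+\mu_1(2r-w_2)\ge\Gamma_1-r(w_2-r)_+.$$
For $u\in[r,1]$ and $x\in[0,1]$ we have $h(u)+q(x-u)\ge h(x)+r(x-u)_+$. This follows from the identity for $h$ if $x\ge u$, and from subadditivity otherwise. Apply it with $(u,x)=(r+\alpha_1,y')$ and $(r+\beta_1,y)$ to get
$$\Gamma_1+\Lambda_2\ge H+r(w_2-r)_+.$$
Now (9) gives $\Omega\ge0$.

Outside Case 1, either $L\ge2$, or path 1 has positive type and so $w_1<r$. Thus $\eta_2\ge0$ as well, and we may assume that neither path is good. By (9), it suffices to find $k$ with $\Pi_k+\Lambda_{k'}\ge H$.

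**Case 2:** *the paths have the same type.* Write $\rho=\rho_1=\rho_2$. The numbers
$$1-\rho-\alpha_1-\alpha_2\qquad\text{and}\qquad1-\rho-\beta_1-\beta_2$$
are less than 1 and sum to $\omega_1+\omega_2$. They are congruent to $y',y$ for positive type, and to $1-y',1-y$ for negative type. In each case the latter numbers are non-negative and have the same sum, so the congruences are equalities. Therefore $H=h(\rho+\alpha_1+\alpha_2)+h(\rho+\beta_1+\beta_2)$, and
$$\Pi_k+\Lambda_{k'}-H=(\rho+\alpha_k)\alpha_{k'}+(\rho+\beta_k)\beta_{k'}-\alpha_k\beta_k\ge\alpha_1\alpha_2+\beta_1\beta_2-\alpha_k\beta_k.$$
By the AM–GM inequality, this is non-negative for the $k$ that minimises $\alpha_k\beta_k$.

**Case 3:** *the paths have opposite types.* Now $\rho_1+\rho_2=1$, so the other six arcs sum to 1. The numbers $\omega_k+\beta_k+\alpha_{k'}$ and $\omega_k+\alpha_k+\beta_{k'}$ thus lie in $[0,1]$. Up to sign, they are congruent to $y'$ and $y$. Therefore
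$$\Pi_k+\Lambda_{k'}-H=(\omega_k+\beta_k)\alpha_{k'}+(\omega_k+\alpha_k)\beta_{k'}-\alpha_k\beta_k.$$
This is non-negative for a $k$ with $\alpha_k\le\alpha_{k'}$.

Hence $\Omega\ge0$ in every case. ∎
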